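# Kernel Thinning Without Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel thinning builds an $n$-point coreset in two stages. A randomized split supplies its error rates, and a greedy swap stage enters the analysis only because it does no harm. We ask what swapping achieves by itself. For the Laplace kernel, the energy distance, and other rough Matérn kernels on $\mathbb R^d$, it comes arbitrarily close to the best possible coreset. For every $\varepsilon>0$ there is a $t$, independent of the input and output sizes, such that any coreset that cannot be improved by exchanging $t$ points has squared maximum mean discrepancy (MMD) within $\varepsilon$ times the squared minimax rate of the optimum *for that input*. On inputs sampled from a density, this gives a deterministic polynomial-time $(1+\varepsilon)$-approximation to the minimum-MMD coreset. Single swaps already attain the minimax rate, without logarithmic factors and, for the Laplace kernel, with just over $d/(d-1)$ moments. Smoothness reverses the picture. We determine the exact worst-case rate of single swaps for smoother Matérn kernels and show that, for the Gaussian kernel, swaps of any fixed size can stall at the Monte Carlo rate up to logarithms.

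**Keywords:** coresets, kernel thinning, maximum mean discrepancy, energy distance, local search, approximation scheme

## 1 Introduction

When each function evaluation is costly, one would like to replace a sample of $N$ points by $n\ll N$ points that give nearly the same averages. Kernel thinning (KT; Dwivedi and Mackey, 2024) does this in two stages. KT-SPLIT uses randomized vector balancing to produce candidate coresets. KT-SWAP then takes the best candidate and exchanges each of its points for the input point that most reduces the error. The known rates for KT all come from the first stage.

This raises a question about the second: *how good is a coreset that swapping cannot improve?* Our main result is that, for rough kernels, a bounded number of simultaneous swaps gives something that the analysis of splitting does not. It matches the best coreset for the given input, including the leading constant.

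### 1.1 Swap-stable coresets

Let $\mathbb P$ be a distribution concentrated on a candidate set $\mathcal X\subseteq\mathbb R^d$. In thinning, $\mathcal X$ is the set of $N$ input points and $\mathbb P$ is their empirical distribution. A *coreset* is a sequence $S\in\mathcal X^n$, with repeats allowed as in KT-SWAP. We write $\mathbb Q$ for its empirical distribution.

**Definition 1 (Maximum mean discrepancy; Gretton et al., 2012).** Call a finite signed measure $\sigma$ *neutral* if its total mass is zero, and set $\|\sigma\|^2=\iint \mathbf k\,d\sigma\,d\sigma$ for the kernel $\mathbf k$. Then
$$\mathrm{MMD}(\mathbb P,S)=\|\mathbb Q-\mathbb P\|\qquad\text{and}\qquad \mathrm{OPT}_n=\inf_{S\in\mathcal X^n}\mathrm{MMD}(\mathbb P,S).$$

**Definition 2 (Swap gain and stability).** A *$t$-swap* replaces at most $t$ entries of $S$ by points of $\mathcal X$. The *gain* $G_t(S)\ge0$ is the supremum, over $t$-swaps, of the decrease in $\mathrm{MMD}^2(\mathbb P,S)$. We call $S$ *$t$-stable* if $G_t(S)=0$.

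When ties favor the current point, the fixed points of the KT-SWAP sweep are exactly the $1$-stable coresets.

### 1.2 Our contributions

We index kernels by an exponent $\alpha$, with $\alpha=1$ for the Laplace kernel and the energy distance.

1. **Near-optimal coresets for each input.** For $\alpha<2$ and $t=t(\varepsilon)$, every $t$-stable coreset satisfies $\mathrm{MMD}^2\le\mathrm{OPT}_n^2+\varepsilon n^{-1-\alpha/d}$ (Thm. 1). Comparable accuracy is reached after $O(n\log n)$ swaps from any start (Cor. 1). On sampled inputs this gives $\mathrm{MMD}\le(1+\varepsilon)\mathrm{OPT}_n$ in polynomial time (Cor. 2). To our knowledge, this is the first approximation scheme for equal-weight MMD coresets with these kernels in dimension $d\ge2$.

2. **Minimax rates from single swaps.** For $\alpha<2$, every fixed point of KT-SWAP has MMD $O(n^{-1/2-\alpha/(2d)})$, even on heavy-tailed inputs (Thm. 2). No method can improve this rate.

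3. **A smoothness threshold.** For $\alpha>2$, the worst fixed point has MMD of exact order $n^{-1/2-1/(d+\alpha-2)}$, which worsens with smoothness. For the Gaussian kernel, no fixed swap size guarantees a polynomial improvement over Monte Carlo (Thm. 3).

Sec. 2 states our assumptions, Sec. 3 the algorithm, and Sec. 4 the guarantees. Sec. 5 presents the tools behind them, and Sec. 6 discusses related work. The proofs are in the appendices.

**Notation.** We write $\sigma f=\int f\,d\sigma$ and $\hat\sigma(\omega)=\int e^{-i\langle\omega,x\rangle}d\sigma(x)$, and use the same Fourier convention for functions. $B(x,r)$ is the closed Euclidean ball, and $B(r)=B(0,r)$. A number is *dyadic* if it is an integer power of two. The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the quantities in Assumps. 1 and 2.

## 2 Input and Kernel Requirements

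Fix $d\ge2$ and $\alpha>0$ with $\alpha\ne2$, and put
$$s=\tfrac{d+\alpha}{2},\qquad a=\min(\alpha,2).$$

**Assumption 1 (Matérn or energy kernel).** One of the following holds.

(i) $\mathbf k(x,y)=\int e^{i\langle\omega,x-y\rangle}\hat\kappa(\omega)\,d\omega$, where $\hat\kappa(\omega)=(\gamma^2+|\omega|^2)^{-s}$ and $\gamma>0$.

(ii) $\alpha<2$, $\mathcal X$ lies in a fixed ball, and $\mathbf k(x,y)$ is the positive multiple of $-|x-y|^\alpha$ with spectral weight $\hat\kappa(\omega)=|\omega|^{-2s}$.

In both cases
$$\|\sigma\|^2=\int|\hat\sigma(\omega)|^2\hat\kappa(\omega)\,d\omega\tag{1}$$
for neutral $\sigma$, taken to be compactly supported in case (ii) (Wendland, 2004; Székely and Rizzo, 2013). The normalization of $\mathbf k$ does not affect stability. For $\alpha=1$, case (i) is a multiple of the Laplace kernel $e^{-\gamma|x-y|}$ and case (ii) gives the energy distance.

**Assumption 2 (Moments).** $\int|x|^p\,d\mathbb P\le M$ for some fixed $M$ and $p>\frac{ad}{2s-2a}$.

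For the Laplace kernel this reads $p>d/(d-1)$. We require no density, connectedness, or separation of the input.

## 3 Steepest Swapping

Our guarantees concern all stable coresets, however they are found. For finite $\mathcal X$, the following procedure reaches comparable quality quickly.

> **Algorithm 1: Steepest Swapping**
>
> **Input:** kernel $\mathbf k$, distribution $\mathbb P$ on $\mathcal X$, any $S\in\mathcal X^n$, swap size $t$, step count $T$
>
> **Repeat** $T$ times: apply to $S$ a $t$-swap that minimizes $\mathrm{MMD}(\mathbb P,S)$
>
> **Return** $S$

Swaps are scored with the rescaled error and its *witness function*,
$$\Phi(S)=n^2\,\mathrm{MMD}^2(\mathbb P,S),\qquad h(y)=n\int\mathbf k(x,y)\,d(\mathbb Q-\mathbb P)(x).$$
Note that $\Phi(S)=n(\mathbb Q-\mathbb P)h$. For another coreset $S'$ and $\nu=n(\mathbb Q-\mathbb Q')$, expanding the square gives
$$\Phi(S)-\Phi(S')=2\,\nu h-\|\nu\|^2.\tag{2}$$

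**Complexity.** Initializing $h$ on $\mathcal X$ takes $O(N^2)$ kernel evaluations. By (2), each step then costs $O_t((nN)^t)$. For $t=1$, $n=\sqrt N$, and $T=O(n\log n)$, the total is $O(N^2\log N)$, a logarithmic factor more than KT.

## 4 MMD Guarantees

### 4.1 Near-optimality of multiple swaps

Our main result, proved in App. F, bounds the distance to the global optimum by the gain from one bounded swap.

**Theorem 1 (Near-optimality of swap-stable coresets).** Suppose Assumps. 1 and 2 hold with $\alpha<2$. For every $\varepsilon\in(0,1)$ there is an integer $t$, depending only on $\varepsilon$ and the quantities in those assumptions, such that for every $n$ and every $S\in\mathcal X^n$,
$$\mathrm{MMD}^2(\mathbb P,S)\le\mathrm{OPT}_n^2+\varepsilon\,n^{-1-\alpha/d}+Cn\,G_t(S).$$

For Matérn kernels one may take $\mathcal X=\mathbb R^d$, so the theorem also covers designs whose points are placed freely.

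Thm. 1 rests on a rate bound for single swaps, proved in App. C.

**Theorem 2 (MMD guarantee for single swaps).** Under Assumps. 1 and 2, every $S\in\mathcal X^n$ satisfies
$$\mathrm{MMD}^2(\mathbb P,S)\le C\,n^{-1-a/(2s-a)}+Cn\,G_1(S).$$
In particular, every $1$-stable coreset has MMD $O(n^{-\frac12-\frac{\alpha}{2d}})$ if $\alpha<2$, and $O(n^{-\frac12-\frac1{d+\alpha-2}})$ if $\alpha>2$.

The gain terms force geometric convergence. The next two corollaries are proved in App. G.

**Corollary 1 (Guarantees for steepest swapping).** Under Assumps. 1 and 2, Alg. 1 with $t=1$ and $T\ge Cn\log(2n)$ attains the rates of Thm. 2. If $\alpha<2$, $t$ is as in Thm. 1, and $T\ge Cn\log(2n/\varepsilon)$, its output satisfies
$$\mathrm{MMD}^2(\mathbb P,S)\le\mathrm{OPT}_n^2+2\varepsilon n^{-1-\alpha/d}.$$

**Corollary 2 (Approximation scheme for sampled inputs).** Suppose Assump. 1 holds with $\alpha<2$. Let $\mathbb P_\star$ have a Lebesgue density and satisfy Assump. 2, with bounded support in case (ii). Let $\mathbb P$ be the empirical distribution of $N$ input points, each with law $\mathbb P_\star$, and suppose that either

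(a) the points are independent and $n\le N/2$, or

(b) $\|\mathbb P-\mathbb P_\star\|=O_p(N^{-1/2})$ and $n\le\sqrt N$.

For each $\varepsilon\in(0,1)$ there are $t$ and $C'$, independent of $n$ and $N$, such that with probability at least $1-\varepsilon$ over the input,
$$\mathrm{MMD}(\mathbb P,S)\le(1+\varepsilon)\,\mathrm{OPT}_n$$
for every $t$-stable $S$ and every output of Alg. 1 with $T\ge C'n\log(2n)$.

Condition (b) holds for stationary geometrically ergodic Markov chains and bounded kernels (Dwivedi and Mackey, 2024, Prop. 1).

**Remark 1 (Rate optimality).** The proof of Cor. 2 shows that $\mathrm{OPT}_n\ge cn^{-1/2-\alpha/(2d)}$ on these inputs for large $n$. The rate of Thm. 2 is therefore minimax optimal for $\alpha<2$.

### 4.2 Limits of swapping for smooth kernels

The restriction to rough kernels is necessary. The following is proved in App. H.

**Theorem 3 (Stable coresets with large MMD).** The following hold for all sufficiently large $n$.

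(a) For a Matérn kernel with $\alpha>2$, some finite input sequence in $[0,1]^d$ has a $1$-stable coreset with $\mathrm{MMD}(\mathbb P,S)\ge c\,n^{-\frac12-\frac1{d+\alpha-2}}$.

(b) For $\mathbf k(x,y)=e^{-|x-y|^2/2}$ and any fixed $t$, some input sequence of $n^2$ points in a ball of radius $O_t(\log^{2t}n)$ has a $t$-stable coreset with $\mathrm{MMD}(\mathbb P,S)\ge c_t\,n^{-1/2}\log^{-16t}n$.

On the inputs in (b), with $n$ a power of two, KT has error $\mathrm{polylog}(n)/n$ with high probability (Dwivedi and Mackey, 2024, Thm. 1). So the Gaussian guarantee of KT cannot be recovered from swap stability. The table summarizes the three regimes.

| Kernel | Worst-case MMD of a KT-SWAP fixed point |
|---|---|
| Matérn or energy, $\alpha<2$ | $\Theta(n^{-1/2-\alpha/(2d)})$, the minimax rate |
| Matérn, $\alpha>2$ | $\Theta(n^{-1/2-1/(d+\alpha-2)})$ |
| Gaussian | $n^{-1/2}$ up to logarithmic factors |

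The Gaussian upper bound follows from (2): stability gives $h(x)-h(z)\le1$ for $x\in S$ and $z\in\mathcal X$, so $\Phi(S)\le n$.

## 5 From Local to Global Optimality

Let $S'$ be any competitor and put $\mu=n(\mathbb Q-\mathbb Q')$. By (2), stability says that $2\nu h\le\|\nu\|^2$ for small swaps $\nu$. We want nearly the same inequality for the single large swap $\mu$. It would suffice to break $\mu$ into small swaps whose squared norms add up to about $\|\mu\|^2$. The difficulty is that $\|\mu\|^2$ is small only because of long-range cancellation, which cutting $\mu$ along cell boundaries can destroy. Three tools address this.

The first, proved in App. B, replaces the witness by a function of controlled regularity. It handles coarse scales, tails, and crowded regions.

**Proposition 1 (Smooth envelopes).** Under Assump. 1, suppose $n^2G_1(S)\le\xi$ for some $\xi\in(0,1]$. Add a constant to $h$ so that it vanishes at a point of $S$. For each dyadic $\rho\le1$ with $\rho^a\ge\xi$, there is a smooth function $H_\rho$ on $\mathbb R^d$ with the following properties, for all multi-indices $|\beta|\le\lceil s\rceil$.

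(a) $H_\rho\le h$ on $\mathcal X$, and $h\le H_\rho+C\rho^a$ on $S$.

(b) The increments $\Delta_1=H_1$ and $\Delta_\rho=H_\rho-H_{2\rho}$ for $\rho<1$ satisfy $|\partial^\beta\Delta_\rho|\le C\rho^{a-|\beta|}$.

(c) If $\beta\ne0$ and $\operatorname{dist}(y,S)\le4\rho$, then $|\partial^\beta H_\rho(y)|\le C\rho^{a-|\beta|}$.

The second, proved in App. D, cuts $\mu$ into fractional pieces at almost no cost. Fix a smooth, even, nonzero $\varphi:\mathbb R^d\to[0,1]$ supported in $B(1)$. Given a radius $R$ and a center $u$, define
$$\varphi_u=\varphi\Big(\frac{\cdot-u}{R}\Big),\qquad q_u=\mu\varphi_u,\qquad \tau_u=\varphi_u\cdot\mu-q_u\delta_u,\qquad dm(u)=\frac{du}{R^d\int\varphi}.\tag{3}$$
Here $\varphi_u\cdot\mu$ is the measure with density $\varphi_u$ with respect to $\mu$. Each $\tau_u$ is neutral, and $\int\varphi_u\,dm(u)=1$.

**Proposition 2 (Nearly lossless localization).** Suppose Assump. 1 holds with $\alpha<2$. Given $\varphi$, $A\ge0$, and $\eta\in(0,1)$, there are $J\in\mathbb N$ and $R_*\in(0,1]$ with the following property. For every finitely supported neutral $\mu$ and every $0<R_0\le2^{-J}R_*$, some $R\in\{2R_0,4R_0,\dots,2^JR_0\}$ satisfies
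$$\int\big(\|\tau_u\|^2+AR^\alpha q_u^2\big)\,dm(u)\le(1+\eta)\|\mu\|^2.$$

The third, proved in App. E, turns a fractional piece into a random swap.

**Proposition 3 (Neutral rounding).** Suppose Assump. 1 holds with $\alpha<2$. Let $\sigma=\sum_ie_iw_i\delta_{y_i}$ be a neutral finite sum with $e_i=\pm1$, $w_i\in[0,1]$, and all $y_i$ in a ball of radius $R$. Suppose at most $f$ weights lie in $(0,1)$. Then there are random $W_i\in\{0,1\}$ with $\mathbb EW_i=w_i$ such that $\nu=\sum_ie_iW_i\delta_{y_i}$ is always neutral and
$$\mathbb E\|\nu\|^2\le\|\sigma\|^2+CR^\alpha f^{1-\alpha/d}.$$

We will take $\varphi=1$ outside a thin rim of the unit ball, so that few weights need rounding.

## 6 Discussion

We have shown that the two stages of KT have complementary strengths. For rough kernels, swaps alone attain the optimal rate, and bounded multiple swaps approach the optimal constant. For smooth kernels, swaps can stall where splitting succeeds.

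### 6.1 Related work on MMD coresets

**Thinning.** The guarantees of Dwivedi and Mackey (2022, 2024) and Carrell et al. (2025) bound the MMD by a rate. They do not compare it with the best coreset for the input. For the Laplace kernel, the power-kernel bounds of Dwivedi and Mackey (2022) approach the exponent of Thm. 2 on light-tailed inputs.

**Optimal point sets.** Mak and Joseph (2018) studied global minimizers of the energy distance. Colasanto et al. (2026) determined their rate for Ahlfors regular targets, using stratified sampling for the upper bound. Thus the exponent $\frac12+\frac\alpha{2d}$ is not new. What is new is that every local optimum attains it and that the optimal value can be approached in polynomial time.

**Greedy methods and stationary points.** Sequential greedy selection has guarantees of Monte Carlo order, up to logarithms (Teymur et al., 2021; Pronzato, 2023). D. Chen et al. (2025) use single swaps as a heuristic for kernel discrepancies. Z. Chen et al. (2025) show that, at stationary point sets with vanishing MMD, a fixed integrand has error $o(\mathrm{MMD})$. Logarajah et al. (2026) bound the error of local minima for the one-dimensional Gaussian kernel when the weights are also optimized.

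### 6.2 Related work on local search and localization

**Local search.** Cevallos et al. (2017) analyze single swaps for maximizing a sum of distances of negative type. Summing single-swap inequalities in that manner gives additive error $O(1/n)$ in $\mathrm{MMD}^2$, which is the Monte Carlo level. Thm. 1 is an analogue of the local search approximation schemes for Euclidean clustering of Cohen-Addad et al. (2016) and Friggstad et al. (2016). The plan of dividing the difference of two solutions into bounded swaps comes from that literature. Clustering objectives are sums of nonnegative terms, so the cancellation problem of Sec. 5 does not arise there.

**Borrowed tools.** Prop. 1 adapts the extension method of Whitney (1934). Averaging a window over translations, as in Prop. 2, is the sliding method used for Coulomb systems by Conlon et al. (1988). The rounding in Prop. 3 is a local pivotal method (Deville and Tillé, 1998; Grafström et al., 2012). The lower bound in App. G is the classical bump function argument.

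### 6.3 Future directions

Our proof yields a very large $t(\varepsilon)$, so only the single-swap algorithm is practical as analyzed. We also do not analyze the single sweep used in the original KT-SWAP, or the boundary case $\alpha=2$. The multiplicative guarantee needs $\mathrm{OPT}_n$ to be of the minimax order, and a version adapted to lower-dimensional inputs would be useful. Finally, the inputs in Thm. 3 are constructed. Swaps may do better for smooth kernels on random inputs.

## Appendix A. Basic Estimates

By (1) and $|1-e^{i\theta}|^2\le\min(4,\theta^2)$, we have
$$\|\delta_x-\delta_z\|^2\le C|x-z|^a\quad(x,z\in\mathbb R^d),\qquad\|\delta_x-\delta_z\|^2\le C\quad(x,z\in\mathcal X).\tag{4}$$

**Lemma 1 (Test functions).** Let $\rho\le1$. Suppose $g$ is smooth, is supported in a compact set of volume at most $v$, and satisfies $|\partial^\beta g|\le D\rho^{-|\beta|}$ for $|\beta|\le\lceil s\rceil$. Then every $\sigma$ as in (1) satisfies
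$$|\sigma g|\le CD\rho^{-s}v^{1/2}\|\sigma\|.$$

*Proof.* Fourier inversion and Cauchy–Schwarz give $|\sigma g|^2\le C\|\sigma\|^2\int|\hat g|^2/\hat\kappa$. Now use $1/\hat\kappa(\omega)\le C\rho^{-2s}(1+\rho^2|\omega|^2)^{\lceil s\rceil}$ and Plancherel's identity. ∎

Throughout the appendices, $\chi:\mathbb R^d\to[0,1]$ is a fixed smooth function equal to $1$ on $B(1)$ and supported in $B(2)$. We put $\chi_\ell=\chi(\cdot/\ell)$ and
$$r_n=n^{-1/(2s-a)},\qquad\Lambda=n\,r_n^a=r_n^{2a-2s}\ge1.$$
Our assumptions imply $s>a$. For $\alpha<2$ we have $r_n=n^{-1/d}$ and $\Lambda=n^{1-\alpha/d}$.

## Appendix B. Proof of Prop. 1: Smooth envelopes

Applying (2) and (4) to single swaps gives
$$h(x)-h(z)\le C\min(1,|x-z|)^a+\xi\qquad(x\in S,\ z\in\mathcal X).\tag{5}$$
Since $S$ lies in $\mathcal X$, this bound is two-sided when both points belong to $S$.

Let $x(u)$ be the first entry of $S$ nearest to $u$. Define the $1$-Lipschitz function
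$$D(u)=D_\rho(u)=\min\{1,\max(\rho,\operatorname{dist}(u,S))\}.$$
With a large constant $C_1$, set
$$w(y,u)=D(u)^{-d}\chi\Big(\frac{4(y-u)}{D(u)}\Big),\qquad H_\rho(y)=\frac{\int w(y,u)\,[h(x(u))-C_1D(u)^a]\,du}{\int w(y,u)\,du}.$$

Only points $u$ with $|y-u|\le D(u)/2$ contribute to $H_\rho$ or its derivatives at $y$. For these points,
$$\tfrac23D(y)\le D(u)\le2D(y),\qquad\min(1,|x(u)-y|)\le2D(u).\tag{6}$$
The denominator is at least $c$, because the factor $\chi$ equals $1$ when $|u-y|\le D(y)/5$. Hence each $y$-derivative of order $\beta$ of the normalized weight has $L^1(du)$ norm at most $CD(y)^{-|\beta|}$.

By (6), $\min(1,|x(u)-x(y)|)\le5D(y)$. Since $\xi\le\rho^a\le D(y)^a$, (5) shows that the bracket in $H_\rho(y)$ differs from $h(x(y))$ by at most $CD(y)^a$. The normalized weights integrate to one, so
$$|H_\rho(y)-h(x(y))|\le CD(y)^a,\qquad|\partial^\beta H_\rho(y)|\le CD(y)^{a-|\beta|}\quad(\beta\ne0).\tag{7}$$
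This proves (c) and the second claim in (a).

If $y\in\mathcal X$, then (5) and (6) give $h(x(u))\le h(y)+CD(u)^a$, with $C$ independent of $C_1$. Taking $C_1\ge C$ proves the first claim in (a).

For (b) with $\rho=1$, use (7) and the bound $|h|\le C$ on $S$. Now let $\rho<1$. Where $\operatorname{dist}(y,S)<4\rho$, both $D_\rho(y)$ and $D_{2\rho}(y)$ lie in $[\rho,4\rho]$, so (7) gives the claim. Where $\operatorname{dist}(y,S)>3\rho$, every $u$ contributing to either function has $\operatorname{dist}(u,S)\ge2\rho$. There $D_\rho(u)=D_{2\rho}(u)$, so $\Delta_\rho(y)=0$. ∎

## Appendix C. Proof of Thm. 2: MMD guarantee for single swaps

By Assump. 2 we can fix $\lambda$ with $\frac d{2s-2a}<\lambda<\frac pa$. Let $L_n\ge1$ be the largest dyadic number with $r_nL_n^\lambda\le1$.

**Lemma 2 (Integrating an envelope).** Let $H$ be any envelope from Prop. 1, and let $L\in[1,L_n]$ be dyadic. Let $b:\mathbb R^d\to[0,1]$ be smooth, with derivatives up to order $\lceil s\rceil$ bounded by $C$. If $L>1$, assume that $b=0$ on $B(L)$. Then every coreset $S'$ satisfies
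$$|n(\mathbb Q'-\mathbb P)(bH)|\le CL^{-c}\big(\Lambda+\sqrt{\Lambda\,\Phi(S')}\big).$$

*Proof.* Write $\Phi'=\Phi(S')$. Split $b$ into $b_L=b\chi_L$, the pieces $b_\ell=b(\chi_\ell-\chi_{\ell/2})$ for dyadic $\ell\in(L,L_n]$, and the remainder $b(1-\chi_{L_n})$. Each $b_\ell$ is supported in $B(2\ell)$ and, if $\ell>1$, vanishes on $B(\ell/2)$.

For $\ell\ge4$, Markov's inequality and Lem. 1 give
$$n(\mathbb Q'+\mathbb P)(1-\chi_{\ell/4})\le2n\,\mathbb P(1-\chi_{\ell/4})+|n(\mathbb Q'-\mathbb P)\chi_{\ell/4}|\le C\big(n\ell^{-p}+\sqrt{\Phi'}\,\ell^{d/2}\big).\tag{8}$$
So the right side of (8) bounds the $n(\mathbb Q'+\mathbb P)$-mass of the support of $b_\ell$. This also holds trivially for $\ell\le2$.

Put $r=r_n\ell^\lambda\le1$ and write $H$ as the sum of its increments. Apply Lem. 1 to $b_\ell\Delta_\rho$ for $\rho\ge r$. The other increments sum to at most $Cr^a$ in absolute value, and we use the mass bound for them. Since $s>a$,
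$$|n(\mathbb Q'-\mathbb P)(b_\ell H)|\le C\big(\sqrt{\Phi'}\,\ell^{d/2}r^{a-s}+n\ell^{-p}r^a\big)=C\big(\sqrt{\Lambda\Phi'}\,\ell^{d/2-\lambda(s-a)}+\Lambda\,\ell^{\lambda a-p}\big).$$
The remainder obeys the same bound with $\ell=L_n$. This follows from the mass bound, because $|H|\le C$ and $r_nL_n^\lambda\ge2^{-\lambda}$. Both exponents of $\ell$ are negative, so summing over $\ell\ge L$ proves the lemma. ∎

To prove the theorem, let $\xi=n^2G_1(S)+1/n$. If $\xi>1$, integrating (5) against $n\,\mathbb Q\otimes\mathbb P$ gives $\Phi(S)\le Cn\xi$.

Otherwise let $H$ be the envelope with the smallest admissible $\rho$, so that $\rho^a\le2^a\xi$. Prop. 1(a) and Lem. 2 with $b=1$ and $L=1$ give
$$\Phi(S)=n(\mathbb Q-\mathbb P)h\le n(\mathbb Q-\mathbb P)H+Cn\xi\le C\big(\Lambda+\sqrt{\Lambda\Phi(S)}+n\xi\big).$$
In both cases $\Phi(S)\le C(\Lambda+n^3G_1(S))$. Dividing by $n^2$ completes the proof. ∎

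## Appendix D. Proof of Prop. 2: Nearly lossless localization

By (3),
$$e^{i\langle\zeta,u\rangle}\hat\tau_u(\zeta)=\int\varphi\Big(\frac{y-u}R\Big)\big(e^{-i\langle\zeta,y-u\rangle}-1\big)\,d\mu(y).$$
As functions of $u$, this expression and $q_u$ are convolutions with $\mu$. We apply Plancherel's identity in $u$, use $\hat\kappa(\zeta)\le|\zeta|^{-2s}$, and rescale $\zeta$ by $R$. The result is
$$\int\big(\|\tau_u\|^2+AR^\alpha q_u^2\big)\,dm(u)\le\int|\hat\mu(\omega)|^2R^{2s}I(R\omega)\,d\omega,\tag{9}$$
where
$$I(\omega)=\frac1{(2\pi)^d\int\varphi}\Big(\int\frac{|\hat\varphi(\omega-\zeta)-\hat\varphi(\omega)|^2}{|\zeta|^{d+\alpha}}\,d\zeta+A|\hat\varphi(\omega)|^2\Big).$$
The function $I$ is bounded, because $\hat\varphi$ is bounded and Lipschitz and $0<\alpha<2$. Thus $F(\omega)=|\omega|^{2s}I(\omega)$ is locally bounded and tends to $0$ as $\omega\to0$.

Next we show that
$$\lim_{|\omega|\to\infty}F(\omega)=\frac{\int\varphi^2}{\int\varphi}\le1.\tag{10}$$
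Since $\hat\varphi$ is a Schwartz function, the term containing $A$ contributes $o(1)$ to $F$. So does the region $|\zeta|\le|\omega|/2$, where the difference is $O(|\zeta||\omega|^{-j})$ for every $j$.

On the region $|\zeta|>|\omega|/2$, we have $|\omega|^{2s}|\hat\varphi(\omega)|^2\int|\zeta|^{-d-\alpha}d\zeta=o(1)$. By the triangle inequality in $L^2$, we may therefore drop $\hat\varphi(\omega)$. After substituting $v=\omega-\zeta$, the remaining integral is
$$\int_{|\omega-v|>|\omega|/2}\Big(\frac{|\omega|}{|\omega-v|}\Big)^{2s}|\hat\varphi(v)|^2\,dv.$$
It tends to $(2\pi)^d\int\varphi^2$ by dominated convergence, which proves (10).

It follows that $F$ is bounded and that $F\le1+\eta/4$ outside a fixed annulus with positive inner radius. That annulus contains a bounded number of the points $2^jR_0\omega$, uniformly in $R_0$ and $\omega$. For $J$ large and $R_j=2^jR_0$, we get
$$\frac1J\sum_{j=1}^JR_j^{2s}I(R_j\omega)\le\min\Big\{\big(1+\tfrac\eta2\big)|\omega|^{-2s},\ R_*^{2s}\sup I\Big\}.$$
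The first bound is at most $(1+\eta)\hat\kappa(\omega)$ outside a fixed ball. Inside that ball $\hat\kappa$ is bounded below, so the second bound is at most $\hat\kappa(\omega)$ once $R_*$ is small. Averaging (9) over $j$ and using (1) shows that some $R_j$ has the required property. ∎

## Appendix E. Proof of Prop. 3: Neutral rounding

Suppose $j\ge1$ weights are fractional. Neutrality forces $j\ge2$. By a volume argument, two of the corresponding points, $y_i$ and $y_{i'}$, are within $CRj^{-1/d}$ of each other.

Change $(w_i,w_{i'})$ by $(e_iZ,-e_{i'}Z)$. This adds $Z(\delta_{y_i}-\delta_{y_{i'}})$ to the measure and preserves neutrality. The values of $Z$ that keep both weights in $[0,1]$ form an interval of length at most one with $0$ in its interior. Choose $Z$ at random from its two endpoints, with mean zero. At least one more weight becomes an integer.

Repeat until no fractional weight remains. The increments are orthogonal martingale differences, and each value of $j$ occurs at most once. By (4) and $\alpha<d$,
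$$\mathbb E\|\nu\|^2-\|\sigma\|^2\le C\sum_{j\le f}R^\alpha j^{-\alpha/d}\le CR^\alpha f^{1-\alpha/d}.\qquad∎$$

## Appendix F. Proof of Thm. 1: Near-optimality of swap-stable coresets

We prove the bound for all large $t$ and all $n\ge n_0$, where $n_0$ does not depend on $t$. We then take $t\ge n_0$. This covers the remaining $n$, since $G_t(S)=\mathrm{MMD}^2(\mathbb P,S)-\mathrm{OPT}_n^2$ when $n\le t$.

**Reduction.** Let $\xi=n^2G_t(S)+1/n$. Since $\Lambda\to\infty$, it suffices to show, for any fixed $\eta\in(0,1)$ and every $S'$ with $\Phi(S')\le\Phi(S)$, that
$$\Phi(S)-\Phi(S')\le C\eta\Lambda+Cn\xi.\tag{11}$$
Here $C$ must not depend on $\eta$, although $t$ and $n_0$ may.

If $n\xi>\Lambda$, then (11) follows from Thm. 2 and $G_1\le G_t$. So assume $n\xi\le\Lambda$, that is, $\xi\le r_n^\alpha$. Thm. 2 then gives $\Phi(S')\le\Phi(S)\le C\Lambda$. Hence
$$\mu=n(\mathbb Q-\mathbb Q')=\sum_{i=1}^{2n}e_i\delta_{y_i}\qquad\text{satisfies}\qquad\|\mu\|^2\le C\Lambda.$$
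The points $y_i$ list the entries of $S$ with $e_i=1$ and those of $S'$ with $e_i=-1$, without cancellation. By Prop. 1(a), every admissible $\rho$ satisfies
$$e_i\,(h-H_\rho)(y_i)\le C\rho^\alpha\qquad\text{for all }i.\tag{12}$$

**Parameters.** We make the following choices in order. Each depends only on $\eta$ and our assumptions.

1. Choose a dyadic $L\ge2$ with $L^{-c}\le\eta$, where $c$ is from Lem. 2.
2. Choose $\theta\in(0,\frac12)$ with $L^\alpha\theta^{1-\alpha/d}\le\eta$, and a window $\varphi$ equal to $1$ on $B(1-\theta)$.
3. Choose $K\ge2^{1+1/\alpha}$ with $L^dK^{\alpha-d}\le\eta^2$.
4. Take $J$ and $R_*$ from Prop. 2 with $A=C_2/\eta$, for a sufficiently large constant $C_2$.

Let $R_0$ be the dyadic number in $[Kr_n,2Kr_n)$. Choose $n_0$ so that $2^JR_0\le R_*$ and $L\le L_n$ for $n\ge n_0$. Prop. 2 supplies a dyadic radius $R$ for $\mu$, with
$$Kr_n\le R\le2^{J+1}Kr_n.$$

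**Decomposition.** Call $u$ *heavy* if $y_i\in B(u,R)$ for more than $t$ indices $i$, and *light* otherwise. Define the nonnegative functions
$$b_{\rm light}=\int_{\rm light}\chi_{2L}(u)\varphi_u\,dm(u),\qquad b_{\rm heavy}=\int_{\rm heavy}\chi_{2L}(u)\varphi_u\,dm(u),\qquad b_{\rm far}=1-b_{\rm light}-b_{\rm heavy}.$$
Then $\mu h=T_1+T_2+T_3+T_4$, where
$$T_1=\mu(b_{\rm far}h),\qquad T_2=\mu\big((1-b_{\rm far})H_R\big),$$
$$T_3=\mu\big(b_{\rm heavy}(h-H_R)\big),\qquad T_4=\mu\big(b_{\rm light}(h-H_R)\big).$$
The function $1-b_{\rm far}$ is the convolution of $\chi_{2L}$ with a probability density supported in $B(1)$. It equals $1$ on $B(L)$, is supported in $B(5L)$, and has derivatives up to order $\lceil s\rceil$ bounded by $C$.

**Bounding $T_1$.** Let $H$ be the envelope with the smallest admissible $\rho$. By (12), and by Lem. 2 applied to both $S$ and $S'$,
$$T_1\le\mu(b_{\rm far}H)+Cn\xi\le C\eta\Lambda+Cn\xi.$$

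**Bounding $T_2$.** Apply Lem. 1 to $(1-b_{\rm far})\Delta_\rho$ for each $\rho\ge R$. This gives
$$T_2\le C\|\mu\|L^{d/2}R^{(\alpha-d)/2}\le C\Lambda\,(L^dK^{\alpha-d})^{1/2}\le C\eta\Lambda.$$

**Bounding $T_3$.** If $y$ is in the support of $b_{\rm heavy}$, then $B(y,2R)$ contains more than $t$ of the $y_i$. By Markov's inequality, such $y$ fill a volume of at most $CnR^d/t$. Also $|\partial^\beta b_{\rm heavy}|\le C_\varphi R^{-|\beta|}$, where $C_\varphi$ may depend on $\varphi$.

Let $r$ be the smallest dyadic number with $r^\alpha\ge\xi+\eta r_n^\alpha$. Then $r\le Kr_n\le R$. Use (12) at scale $r$, and apply Lem. 1 to $b_{\rm heavy}\Delta_\rho$ for $r\le\rho<R$:
$$T_3\le Cnr^\alpha+C_\varphi\|\mu\|\,r^{(\alpha-d)/2}(nR^d/t)^{1/2}.$$
We have $nr^\alpha\le C(n\xi+\eta\Lambda)$, $r\ge\eta^{1/\alpha}r_n$, and $nR^d\le(2^{J+1}K)^d$. So $T_3\le C\eta\Lambda+Cn\xi$ once $t$ is large in terms of the parameters above.

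**Bounding $T_4$.** Fix a light $u$. Let $f_u$ count the indices with $y_i\in B(u,R)\setminus B(u,(1-\theta)R)$. Start from the weights $w_i=\varphi_u(y_i)$. Lower the weights whose sign $e_i$ agrees with that of $q_u$ toward zero, one at a time, until $\sum_ie_iw_i=0$. This gives
$$\varphi_u\cdot\mu=\sigma_u+\pi_u.$$
The measure $\sigma_u$ is neutral and has at most $f_u+1$ fractional weights. The removed part $\pi_u$ has one sign and total mass $q_u$. By (4) and (12),
$$\|\sigma_u\|\le\|\tau_u\|+CR^{\alpha/2}|q_u|,\qquad\pi_u(h-H_R)\le CR^\alpha|q_u|.\tag{13}$$

Round $\sigma_u$ using Prop. 3. Since $u$ is light, every outcome $\nu$ is a $t$-swap, so $2\nu h\le\|\nu\|^2+\xi$ by (2). Taking expectations and using $\xi\le R^\alpha$ gives
$$2\sigma_uh\le\|\sigma_u\|^2+CR^\alpha\big(1+f_u^{1-\alpha/d}\big).\tag{14}$$

If $\sigma_u\ne0$, then $B(u,R)$ contains a point $x$ of $S$. By neutrality, $\sigma_uH_R=\sigma_ug$ for $g=\chi_R(\cdot-u)\,(H_R-H_R(x))$. Prop. 1(c) gives $|\partial^\beta g|\le CR^{\alpha-|\beta|}$, so Lem. 1 yields
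$$|\sigma_uH_R|\le CR^{\alpha/2}\|\sigma_u\|.\tag{15}$$

Combining (13)–(15) with Young's inequality, and taking $C_2$ large enough,
$$2(\varphi_u\cdot\mu)(h-H_R)\le(1+\eta)^2\big(\|\tau_u\|^2+AR^\alpha q_u^2\big)+\frac C\eta R^\alpha+CR^\alpha f_u^{1-\alpha/d}.$$
We integrate this against $\chi_{2L}\,dm$ over the light centers. Note that $\int\chi_{2L}\,dm\le C(L/R)^d$ and $\int f_u\,dm\le C\theta n$. Prop. 2 handles the first term and Hölder's inequality the last:
$$2T_4\le(1+\eta)^3\|\mu\|^2+\frac C\eta L^dK^{\alpha-d}\Lambda+CL^\alpha\theta^{1-\alpha/d}\Lambda\le\|\mu\|^2+C\eta\Lambda.$$

Adding the four bounds gives $2\mu h-\|\mu\|^2\le C\eta\Lambda+Cn\xi$. By (2), this is (11). ∎

## Appendix G. Proofs of Cors. 1 and 2

### G.1 Proof of Cor. 1: Guarantees for steepest swapping

Thms. 1 and 2 both have the form $\mathrm{MMD}^2\le E+CnG_t$, with $E$ independent of $S$ and $C\ge1$. While $\mathrm{MMD}^2-E$ is positive, each step therefore multiplies it by at most $1-1/(Cn)$. The error never increases, and its initial value is at most $C$ by (4).

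After the stated numbers of steps, the excess is at most $n^{-2}$ and $\varepsilon n^{-2}$ respectively. Both claims follow, since $n^{-2}\le\Lambda/n^2=n^{-1-a/(2s-a)}$. ∎

### G.2 Proof of Cor. 2: Approximation scheme for sampled inputs

Constants here may depend on $\varepsilon$ and the law of the input sequence. By Markov's inequality, $\mathbb P$ satisfies Assump. 2 with a fixed $M$, except with probability $\varepsilon/3$.

We will show that $\mathrm{OPT}_n\ge c_0n^{-s/d}$ for $n\ge n_0$ and some $c_0\in(0,1)$, except with probability $2\varepsilon/3$. Thm. 1 and Cor. 1, applied with accuracy $c_0^2\varepsilon$, then give $\mathrm{MMD}^2\le(1+2\varepsilon)\mathrm{OPT}_n^2$. Taking $t\ge n_0$ covers smaller $n$.

Choose a bounded set $U$ on which the density is bounded and with $\mathbb P_\star(U)\ge1-\varepsilon/30$. Let $r=c_1n^{-1/d}$ for a small $c_1$, and let $U_S=\{y\in U:\operatorname{dist}(y,S)>3r\}$. Mollify, at scale $r$, the indicator of the $r$-neighborhood of $U_S$. This gives a nonnegative function that equals $1$ on $U_S$ and vanishes on $S$. By Lem. 1, for $\mathbb P'\in\{\mathbb P,\mathbb P_\star\}$,
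$$\|\mathbb Q-\mathbb P'\|\ge c\,r^s\,\mathbb P'(U_S).\tag{16}$$

**Case (a).** Except with probability $\varepsilon/3$, we have $\mathbb P(U)\ge0.9$. Count the ordered pairs of distinct input indices whose points lie in $U$ within $6r$ of each other. The expected count is at most $Cc_1^dN^2/n$. For small $c_1$, the count is therefore below $0.14N^2/n$, except with probability $\varepsilon/3$.

If $n$ balls of radius $3r$ covered $j\ge0.7N$ input points in $U$, Cauchy–Schwarz would give at least $j(j-n)/n\ge0.14N^2/n$ such pairs. Hence $\mathbb P(U_S)\ge0.2$ for every $S$, and (16) gives the claim.

**Case (b).** For small $c_1$, the density bound gives $\mathbb P_\star(U_S)\ge\frac12$ for every $S$. Except with probability $\varepsilon/3$, we also have $\|\mathbb P-\mathbb P_\star\|\le C/n$ for large $n$. Since $s<d$, (16) and the triangle inequality give the claim. ∎

## Appendix H. Proof of Thm. 3: Stable coresets with large MMD

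In both parts, $\mathcal X$ is a set of $o(n)$ sites, and $S$ spreads its entries over them as evenly as possible. Each site then has $\mathbb Q$-mass at least $1/(2|\mathcal X|)$. We take $\mathbb P=\mathbb Q-\sigma$, where $\sigma$ is neutral and has atoms of size at most $1/(4|\mathcal X|)$. Thus $\mathbb P$ is a distribution with support $\mathcal X$, and $\mathrm{MMD}(\mathbb P,S)=\|\sigma\|$.

### H.1 Proof of part (a): Smooth Matérn kernels

Let $m$ be the smallest odd integer exceeding $Kn^{1/(2s-2)}$, for a large constant $K$. Put $\mathcal X=\{\frac1m,\dots,\frac{m-1}m\}^d$. Since $2s-2>d$, we have $m^d=o(n)$.

Fix a smooth nonzero $\psi$ with values in $[0,\frac14]$, compactly supported in $(0,1)^d$ and invariant under $y_1\mapsto1-y_1$. Define
$$\sigma=m^{-d}\sum_{y\in\mathcal X}(-1)^{my_1}\psi(y)\,\delta_y.$$
This measure is neutral because $m$ is odd. By Poisson summation,
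$$\hat\sigma(\omega)=\sum_{j\in\mathbb Z^d}\hat\psi(\omega-\omega_j),\qquad\omega_j=\pi m\big(2j+(1,0,\dots,0)\big).$$

We have $|\omega_j|\ge cm(1+|j|)$ and $\hat\kappa(\omega)\le C|\omega_j|^{-2s}(1+|\omega-\omega_j|)^{2s}$. Since $\hat\psi$ decays rapidly and $2s>d$,
$$\sup|h|\le n\int|\hat\sigma|\,\hat\kappa\le Cnm^{-2s}\le CK^{2-2s}m^{-2}.$$
On the other hand, restricting (1) to a small ball gives $\|\delta_x-\delta_z\|^2\ge c|x-z|^2\ge cm^{-2}$ for distinct sites. For large $K$, (2) shows that every nontrivial single swap strictly increases the error.

For large $m$, we have $|\hat\sigma|\ge\hat\psi(0)/2$ on a ball of fixed radius about $\omega_0$. Therefore
$$\|\sigma\|\ge cm^{-s}\ge cn^{-s/(2s-2)}=cn^{-\frac12-\frac1{d+\alpha-2}}.$$
The stability inequalities are strict and finite in number. We may thus perturb $\mathbb P$ to have rational weights, which makes it the empirical distribution of a finite sequence. ∎

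### H.2 Proof of part (b): The Gaussian kernel

All sites will lie on one coordinate axis, where $\|\nu\|^2=\mathbb E|\hat\nu(Z)|^2$ for a standard normal $Z$. Put $m=\lceil\log n\rceil$ and $D=2t(2m+1)^{2t}$.

Choose integers $b_1,\dots,b_m\in[1,D]$ such that $\sum_jv_jb_j\ne0$ for every nonzero integer vector $v$ with $\|v\|_1\le2t$. They can be chosen one at a time, since each step excludes at most $2t(2m+1)^{2t-1}<D$ values. The sites will be $\rho b_1,\dots,\rho b_m$ for some $\rho\in[1/D,3]$.

**Small swaps have large norm.** A nontrivial $t$-swap has the form $\nu=\sum_jv_j\delta_{\rho b_j}$, with $v$ as above and $\sum_jv_j=0$. Taylor's theorem gives
$$|\hat\nu(\omega)|\ge\rho|\omega|-t\rho^2D^2\omega^2\ge\frac{\rho|\omega|}2\qquad\text{for }|\omega|\le\frac1{6tD^2}.$$
Integrating over this interval shows that $\|\nu\|^2\ge8t\theta$, where $\theta=ct^{-4}D^{-8}\le1/(4m)$ for a small absolute constant $c$.

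**Choosing the scale.** Let $K_\rho$ be the kernel matrix of the sites. Let $\lambda(\rho)$ be the minimum of $u^\top K_\rho u$ over unit vectors $u$ with zero sum. Diagonal dominance gives $\lambda(3)\ge\frac12$.

For $\rho=1/D$ the sites lie in $[0,1]$, and some unit vector $u$ annihilates all polynomials of degree at most $m-2$ on them. By Taylor's theorem, for large $n$,
$$\lambda(1/D)\le\frac{m\,\mathbb EZ^{2m-2}}{((m-1)!)^2}\le\frac{m\,2^{m-1}}{(m-1)!}<\frac1n.$$
By continuity we can fix $\rho$ with $\lambda(\rho)=1/n$. A minimizer $u$ satisfies $K_\rho u=u/n$ up to a constant vector.

**Conclusion.** Take $\sigma=\theta\sum_ju_j\delta_{\rho b_j}$. Then $\|\sigma\|=\theta/\sqrt n$ and, after subtracting a constant, $|h|\le\theta$ on $\mathcal X$.

Round each weight of $\mathbb P$ up or down to a multiple of $n^{-2}$, keeping total mass one. This produces an input sequence of $n^2$ points. It changes $h$ by at most $m/n$, which is at most $\theta$ for large $n$, and changes the MMD by at most $m/n^2$.

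Every nontrivial $t$-swap now satisfies $2\nu h\le8t\theta\le\|\nu\|^2$, so $S$ is $t$-stable by (2). Its MMD is at least $\theta/\sqrt n-m/n^2\ge c_t\,n^{-1/2}\log^{-16t}n$. ∎

## References

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.

D. Chen, F. Clément, C. Doerr, and N. Kirk. Optimizing kernel discrepancies via subset selection. arXiv:2511.02706, 2025.

Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.

V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *FOCS*, 2016.

F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

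J. G. Conlon, E. H. Lieb, and H.-T. Yau. The $N^{7/5}$ law for charged bosons. *Communications in Mathematical Physics*, 116, 1988.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

R. Dwivedi and L. Mackey. Generalized kernel thinning. *ICLR*, 2022.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024. arXiv:2105.05842.

Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *FOCS*, 2016.

A. Grafström, N. L. P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 68, 2012.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

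S. Mak and V. R. Joseph. Support points. *Annals of Statistics*, 46, 2018.

L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Statistics and Computing*, 33, 2023.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

O. Teymur, J. Gorham, M. Riabiz, and C. J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*, 2021.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36, 1934.
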